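\documentclass[11pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{alg}{Algorithm}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\tX}{\widetilde X}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\pto}{\overset{P}{\longrightarrow}}

\begin{document}

\title{A short proof of the bootstrap functional central limit theorem for time-varying linear processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
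\maketitle

\begin{abstract}
We give a short proof of the functional central limit theorem of Beering and Leucht for the local block bootstrap of possibly noncausal time-varying linear processes. One inequality for weighted sums controls both the original and the bootstrap process, under weaker moment and rate conditions than before. The theorem as first stated fails for some sparse weights, because it overlooks covariances across block boundaries. We prove that its conclusion holds if and only if these covariances are negligible. This is automatic for the usual kernel and constant weights, and for arbitrary weights it is achieved by translating the blocks.
\end{abstract}

\noindent\textit{2020 Mathematical Subject Class}: 60F17, 62G09, 62G20

\noindent\textit{Short title:} A short proof of a bootstrap FCLT

\section{Introduction}

The limit of an empirical process of dependent data involves unknown long-run covariances, so inference usually relies on resampling. For stationary data, the block bootstrap of \citet{K89} serves this purpose, see \citet{B95}. For locally stationary data in the sense of \citet{D97}, \citet{PP02} and \citet{DPP13} draw each block from a neighbourhood of its own position. \citet{BL22}, abbreviated BL below, obtained a functional central limit theorem (FCLT) for this local block bootstrap. It concerns weighted sums of smooth functions of two-sided linear processes whose innovations need only be integrable. Their proof runs a chaining argument for the original process and another for the bootstrap process, each in a bounded and an unbounded version. It uses seventeen auxiliary lemmas, among them fourth-order covariance bounds and several constructions of sets of good samples. We know of no other proof. The empirical process theories of \citet{PR22}, \citet{SS24} and \citet{PN25} are developed for causal or mixing arrays and do not treat this resampling scheme. The closest recent work is that of \citet{HR26}, who validate a block multiplier bootstrap for causal locally stationary series in Banach spaces.

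Our proof rests on two observations. First, the summands are series of finitely dependent terms whose H\"older norms decay geometrically. Thus the classical bounds for independent summands carry over by the triangle inequality, and they do so for arbitrary weights. Second, if we condition on the random shifts instead of the data, the bootstrap sum is again such a weighted sum. Its tightness then reduces to counting how often two positions receive the same observation. No chaining under dependence, Bernstein inequality, fourth moment or distinction between bounded and unbounded functions is needed.

The statement of BL (their Theorem~3.4) requires one correction. Their assumptions allow the non-zero weights to sit at the block boundaries, and then the conclusion can be false, see Example~\ref{ex:counter}. Under assumptions implied by theirs, we give a necessary and sufficient condition for the conclusion. Hence Theorem~\ref{th:boot} covers every case in which their statement is true. All references to BL are to the arXiv version of September 2022; we have not compared it with the journal text.

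Several ingredients are known. The bound for independent H\"older processes is the one behind the central limit theorem of \citet{JM75}, see also \citet{Z77}. Scalar inequalities for arbitrarily weighted functions of i.i.d.\ variables are given by \citet[Proposition~1]{EVW13} and \citet{G17}, and telescoping into finitely dependent terms is a standard device in that area. \citet{HR26} treat bootstrap multipliers as random weights in a maximal inequality; we do the same with the resampling counts. That unconditional tightness suffices for a bootstrap is well known, see \citet[Section~2.9]{VW96} and \citet{BK19}. Finally, BL freeze the rescaled time when they compute the bootstrap variance. We apply this step to the whole process at the outset.

Section~2 contains the setting and the FCLT, and Section~3 its bootstrap counterpart. Section~4 gives two examples. The theorems are proved in Section~5 from three lemmas, which are stated and proved in the Appendix.

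\paragraph{Notation}
We write $|\cdot|_1$ for the $\ell_1$-norm and the induced matrix norm, and $\|U\|_p=(E|U|^p)^{1/p}$. For a real function $\phi$ on a semimetric space $(\cS,\rho)$, let $|\phi|_\infty$ be the supremum norm. For $\alpha\in(0,1]$, let $[\phi]_\alpha$ be the least $c$ such that $|\phi(s)-\phi(s')|\le c\,\rho(s,s')^\alpha$ for all $s,s'$. Put
\[
|\phi|_{(\alpha)}:=|\phi|_\infty+[\phi]_\alpha,\qquad
\omega_r(\phi):=\sup_{\rho(s,s')\le r}|\phi(s)-\phi(s')|.
\]
The letter $C$ stands for finite constants that depend only on the constants in the assumptions.

\section{The functional central limit theorem}

We observe the $\R^d$-valued process
\[
X_{t,T}=\mu(t/T)+\sum_{j\in\Z}A_{t,T}(j)\,\varepsilon_{t-j},\qquad t=1,\dots,T.
\]

\begin{assumption}[Process]\label{as:pro}
The $\varepsilon_t$ are i.i.d., centred and integrable, and $\mu$ is continuously differentiable on $[0,1]$. There are $\vartheta\in(0,1)$ and continuously differentiable functions $A(\cdot,j)\colon[0,1]\to\R^{d\times d}$ such that, for all $u,t,T,j$,
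\[
|A(u,j)|_1+|\partial_uA(u,j)|_1+T\,|A_{t,T}(j)-A(t/T,j)|_1\le C\vartheta^{|j|}.
\]
\end{assumption}

The stationary companion process and its truncations at $m\in\N$ are
\[
\tX_t(u):=\mu(u)+\sum_{j\in\Z}A(u,j)\,\varepsilon_{t-j},\qquad
\tX^{(m)}_t(u):=\mu(u)+\sum_{|j|<m}A(u,j)\,\varepsilon_{t-j}.
\]
Comparing the series term by term gives
\begin{equation}\label{eq:close}
E|X_{t,T}-\tX_t(t/T)|_1\le C/T,\qquad
E|\tX_t(u)-\tX^{(m)}_t(u')|_1\le C\big(|u-u'|+\vartheta^m\big).
\end{equation}

\begin{assumption}[Weights]\label{as:we}
The deterministic weights $w_t=w_{t,T}$, $1\le t\le T$, satisfy $0\le w_t\le Cn^{-1/2}$, where $n=n_T\to\infty$ is the number of non-zero weights.
\end{assumption}

BL denote $n$ by $d_T$. We put $w_t=0$ for $t\notin\{1,\dots,T\}$ and call $\{t:w_t>0\}$ the support.

\begin{assumption}[Function]\label{as:fu}\
\begin{enumerate}[(i)]
\item The semimetric space $(\cS,\rho)$ is compact. The largest number $D(u)$ of points with mutual distances exceeding $u$ satisfies $D(u)\le C(1+u^{-1})^d$.
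\item The function $f\colon\cS\times\R^d\to\R$ satisfies, for some measurable $g\ge0$,
\[
|f(s,x)-f(s,x')|\le C|x-x'|_1,\qquad |f(s,x)-f(s',x)|\le g(x)\,\rho(s,s').
\]
\item With $F(x):=f(\cdot,x)$ and some $\delta\in(0,1/2)$,
\[
\sup_{u\in[0,1],\,m\in\N}E\Big[\big|F\big(\tX_0^{(m)}(u)\big)\big|_\infty^{2+\delta}+g\big(\tX_0^{(m)}(u)\big)\Big]<\infty.
\]
\end{enumerate}
\end{assumption}

Thus $F$ is a Lipschitz map into the separable Banach space of continuous functions on $\cS$, and all processes below are Borel measurable elements of that space. We set $\bar F(Y):=F(Y)-EF(Y)$ and
\[
\gamma_h(u;s,s'):=\cov\big(f(s,\tX_0(u)),f(s',\tX_h(u))\big).
\]

\begin{assumption}[Covariance]\label{as:cov}
For all $s,s'\in\cS$, the limits in the following expression exist:
\[
V(s,s'):=\sum_{h\in\Z}\,\lim_{T\to\infty}\sum_{t=1}^Tw_tw_{t+h}\,\gamma_h(t/T;s,s').
\]
\end{assumption}

The series converges absolutely by Lemma~\ref{le:cov}.

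\begin{rem}\label{rem:as}
These conditions follow from Assumptions~1--4 of BL, where the bound $\vartheta^j$ has to be read as $\vartheta^{|j|}$. Assumption~\ref{as:cov} is implicit in their definition of $V$. As for Assumption~\ref{as:fu}(iii), BL require uniformly bounded moments of order $2+\delta$ for $f(s,\cdot)$, together with one of two alternatives. Either $g$ has bounded moments of order $2+\delta$; then (iii) follows from $|F(x)|_\infty\le|f(s_0,x)|+g(x)\operatorname{diam}\cS$ for a fixed $s_0$. Or $f$ is bounded and $g$ has bounded moments of order $1+\delta/2$; then (iii) is immediate.
\end{rem}

\begin{theorem}[Functional Central Limit Theorem]\label{th:fclt}
Under Assumptions~\ref{as:pro} to~\ref{as:cov}, there is a centred Gaussian process $G$ with covariance function $V$ and $\rho$-continuous paths such that
\[
G_T:=\sum_{t=1}^Tw_t\,\bar F(X_{t,T})\overset{d}{\longrightarrow}G\qquad\text{in }\ell^\infty(\cS).
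\]
\end{theorem}

\section{The local block bootstrap}

The procedure depends on a blocklength $L=L_T\in\N$ and a half window size $N=N_T\in\N$, which BL write as $TD_T$. We also allow a deterministic origin $t_0=t_{0,T}\in\{0,\dots,L-1\}$. The algorithm of BL is the case $t_0=0$.

\begin{alg}[Local Block Bootstrap]\
\begin{enumerate}[(a)]
\item Cut $\{1,\dots,T\}$ into consecutive blocks $B_1,B_2,\dots$ by ending a block at $T$ and at every $t\equiv t_0$ modulo $L$.
\item Independently of the innovations, draw i.i.d.\ shifts $k_1,k_2,\dots$, uniform on $\{-N,\dots,N\}$.
\item For $t\in B_i$, put $\tau_t:=t+k_i$ if $B_i+k_i\subseteq\{1,\dots,T\}$, and $\tau_t:=t-k_i$ otherwise.
\item With $X^\star_{t,T}:=X_{\tau_t,T}$ and $E^\star$ denoting integration over the shifts only, put
\[
G_T^\star:=\sum_{t=1}^Tw_t\big(F(X^\star_{t,T})-E^\star F(X^\star_{t,T})\big).
\]
\end{enumerate}
\end{alg}

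\begin{assumption}[Bootstrap Rates]\label{as:ra}
We have $L\to\infty$, $L=o(N)$, $N=o(n)$ and $N\sqrt n=o(T)$.
\end{assumption}

We take $T$ so large that $T\ge L+2N$, which ensures $1\le\tau_t\le T$.

\begin{rem}\label{rem:ra}
BL assume $L\to\infty$, $L=o(n^{\delta/(2+2\delta)})$, $n^{2\delta/(2+\delta)}=O(N)$ and $N=O(n^{1/(2+\delta)})$. This gives $L=o(N)$ and $N=o(\sqrt n)$, and hence Assumption~\ref{as:ra} because $n\le T$. They leave an incomplete last block unspecified. Under their rates, its contribution has expected supremum norm $O(L/\sqrt n)=o(1)$, so it may be kept or dropped.
\end{rem}

Write $t\sim t'$ if $t$ and $t'$ lie in the same block. Different blocks are resampled independently, so the bootstrap cannot reproduce the part
\[
R_T(s,s'):=\sum_{t\not\sim t'}w_tw_{t'}\,\gamma_{t'-t}(t/T;s,s')
\]
of the covariance. This is the only obstruction. Let $\mathcal H$ be the set of $1$-Lipschitz maps $\ell^\infty(\cS)\to[-1,1]$.

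\begin{theorem}[Bootstrap Functional Central Limit Theorem]\label{th:boot}
Suppose Assumptions~\ref{as:pro} to~\ref{as:ra} hold. Then $G_T^\star\overset{d}{\longrightarrow}G$ in probability, that is,
\begin{equation}\label{eq:main}
\sup_{H\in\mathcal H}\big|E^\star H(G_T^\star)-EH(G)\big|\pto0,
\end{equation}
if and only if
\begin{equation}\label{eq:R}
R_T(s,s')\longrightarrow0\qquad\text{for all }s,s'\in\cS.
\end{equation}
Condition \eqref{eq:R} holds in each of the following cases:
\begin{enumerate}[(a)]
\item The support meets $o(n)$ blocks. This is so, for any $t_0$, if the support is a union of $o(n)$ intervals of integers or if $T=o(Ln)$.
\item The weights are arbitrary, and $t_0$ minimizes $\sum_{t\not\sim t'}w_tw_{t'}2^{-|t-t'|}$.
\end{enumerate}
\end{theorem}

\begin{rem}
By Remarks~\ref{rem:as} and~\ref{rem:ra}, the hypotheses of Theorem~3.4 of BL imply ours. The additional conditions in their Assumptions~5 and~7, namely moments of order $4+\delta$ and an approximation property of $g$, are not needed. The finite-dimensional versions of both theorems are included: for finite $\cS$, take the discrete metric and $g=2|F|_\infty$.
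\end{rem}

\section{Examples}

\begin{example}
The applications in BL use the constant weights $w_t=T^{-1/2}$ and the kernel weights $w_t=(b_TT)^{-1/2}K((t/T-u)/b_T)$. If $\{K>0\}$ is an interval, the support is a single interval in both cases. So case~(a) applies and the conclusion of BL holds for their algorithm as it stands. For constant weights we may take $L\asymp T^{1/3}$ and $N\asymp T^{2/5}$, whereas their rates force $L=o(T^{1/6})$.
\end{example}

\begin{example}\label{ex:counter}
Condition \eqref{eq:R} does not follow from the assumptions of BL. Let $\cS$ be a single point, $f(s,x)=x$, $g=0$, and $X_{t,T}=\varepsilon_t+\varepsilon_{t-1}$ with standard normal innovations. Take $t_0=0$ and $L=\lceil\log T\rceil$. Put $w_t=n^{-1/2}$ on the $n$-point set
\[
\{iL,\ iL+1:\ 1\le i<\lfloor T/L\rfloor\},
\]
and $w_t=0$ elsewhere. With $N=\lfloor n^{1/3}\rfloor$ and $\delta=1/4$, all assumptions of BL hold. Here $\gamma_0=2$, $\gamma_{\pm1}=1$, the other $\gamma_h$ vanish, and $\sum_tw_tw_{t+1}=1/2$ for $L\ge3$. Thus $V=3$ and $R_T=1$.

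The failure of \eqref{eq:main} can also be seen directly. A block contains at most two weighted positions, and their distance $L-1\ge2$ is preserved by the shift. The corresponding $X^\star_{t,T}$ are therefore, unconditionally, independent $\mathcal N(0,2)$ variables. Hence
\[
E(G_T^\star)^2=\sum_iE\var^\star\Big(\sum_{t\in B_i}w_tX^\star_{t,T}\Big)\le\sum_iE\Big(\sum_{t\in B_i}w_tX^\star_{t,T}\Big)^2=2,
\]
which excludes the limit $\mathcal N(0,3)$ by Fatou's lemma. The gap in BL is in the proof of their Lemma~A.11 on the bootstrap variance, where the terms crossing block boundaries are claimed to be $O(L^{-1})$.
\end{example}

\section{Proofs of the main results}

Apart from elementary inequalities, this section and the Appendix use only the following textbook facts.
\begin{enumerate}[(F1)]
\item \emph{Marcinkiewicz--Zygmund inequality} \citep[Section~10.3]{CT97}. For independent centred real $\zeta_j$ and $\nu\ge1$, we have $E|\sum\zeta_j|^\nu\le C_\nu E(\sum\zeta_j^2)^{\nu/2}$. The right-hand side is at most $C_\nu(\sum\|\zeta_j\|_\nu^2)^{\nu/2}$ if $\nu\ge2$, and at most $C_\nu\sum E|\zeta_j|^\nu$ if $\nu\le2$.
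\item \emph{Lyapunov's theorem} \citep[Proposition~2.27]{V98}. Consider an array of rowwise independent centred random vectors. If the covariance matrices of the row sums tend to $\Sigma$, possibly singular, and the sum of the $p$-th absolute moments in a row tends to $0$ for some $p>2$, then the row sums converge in law to $\mathcal N(0,\Sigma)$.
\item \emph{Symmetrization and Dudley's bound} \citep[Lemmas~2.3.1 and~2.2.7, Corollary~2.2.8]{VW96}. Let $e_j$ be independent random signs. For independent centred continuous processes $\zeta_j$, independent of the signs, $E\omega_r(\sum\zeta_j)\le2E\omega_r(\sum e_j\zeta_j)$. For deterministic $\phi_j$, Dudley's bound with the semimetric $\rho^\alpha$ reads
\[
E\omega_r\Big(\sum_je_j\phi_j\Big)\le C\psi(r)\Big(\sum_j[\phi_j]_\alpha^2\Big)^{1/2},\qquad
\psi(r):=\int_0^{r^\alpha}\!\sqrt{\log\big(1+D(u^{1/\alpha})\big)}\,du.
\]
Assumption~\ref{as:fu}(i) gives $\psi(r)\to0$ as $r\to0$.
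\item \emph{Weak convergence} \citep[Theorems~1.5.4 and~1.5.7, Addendum~1.5.8]{VW96}. If the finite-dimensional laws of continuous processes $S_T$ on $\cS$ converge and $\sup_TE\omega_r(S_T)\to0$ as $r\to0$, then $S_T$ converges in law in $\ell^\infty(\cS)$ to a process with continuous paths.
\end{enumerate}

Fix $M:=\lceil n^{1/3}\rceil$. When observation $j$ is placed at position $t$, we replace it by $\tX_j^{(M)}(t/T)$. By \eqref{eq:close}, the error is
\begin{equation}\label{eq:freeze}
E\big|F(X_{j,T})-F\big(\tX_j^{(M)}(t/T)\big)\big|_\infty\le C\Big(\frac{1+|j-t|}{T}+\vartheta^M\Big).
\end{equation}
Accordingly, we work with
\[
Z_{t,j}:=\bar F\big(\tX_j^{(M)}(t/T)\big).
\]
This is a function of the $\varepsilon_l$ with $|l-j|<M$, and its centring does not depend on $j$. Lemma~\ref{le:key} provides $p\in(2,4)$ and an exponent $\alpha$ for $\psi$ such that, for all deterministic $a_{t,j}\ge0$, $s\in\cS$ and $r>0$,
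\begin{equation}\label{eq:key}
\Big\|\sum_{t,j=1}^Ta_{t,j}Z_{t,j}(s)\Big\|_p\le C|a|,\qquad
E\omega_r\Big(\sum_{t,j=1}^Ta_{t,j}Z_{t,j}\Big)\le C\psi(r)\,|a|,
\end{equation}
where $|a|^2:=\sum_j(\sum_ta_{t,j})^2$. In particular, the partial sums $\eta_I:=\sum_{t\in I}w_tZ_{t,t}$ satisfy
\begin{equation}\label{eq:part}
\|\eta_I(s)\|_p^2\le C\sum_{t\in I}w_t^2\le C\,\#I/n.
\end{equation}
Since $\sum_tw_t^2\le C$, disjoint sets $I_1,I_2,\dots$ with at most $\ell$ elements each satisfy
\begin{equation}\label{eq:lyap}
\sum_iE|\eta_{I_i}(s)|^p\le C(\ell/n)^{p/2-1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:fclt}]
Let $S_T:=\sum_tw_tZ_{t,t}$. By \eqref{eq:freeze}, $E|G_T-S_T|_\infty\le C\sqrt n\,(T^{-1}+\vartheta^M)\to0$, and by \eqref{eq:key}, $E\omega_r(S_T)\le C\psi(r)$. In view of (F4), it remains to treat the finite-dimensional laws of $S_T$. Its covariance function tends to $V$ by Lemma~\ref{le:cov}.

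We use Bernstein's big and small blocks. Cut the support into consecutive groups of $M^2$ elements, the last possibly shorter, and delete the first $2M$ elements of each group (all of them, if there are fewer). This removes at most $2M(n/M^2+1)=o(n)$ indices, so by \eqref{eq:part} it changes $S_T(s)$ by $o(1)$ in $\mathcal L^2$. The sums $\eta_{I_i}$ over the reduced groups are independent, because they involve disjoint sets of innovations. Now (F2) applies, by \eqref{eq:lyap} with $\ell=M^2=o(n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:boot}]
The displacement $\tau_t-t$ is constant on each block and independent between blocks, and
\begin{equation}\label{eq:tau}
|\tau_t-t|\le N,\qquad P(\tau_t=j)\le\frac2{2N+1}\le\frac1N.
\end{equation}
Put
\[
\xi_i:=\sum_{t\in B_i}w_tZ_{t,\tau_t},\qquad S_T^\star:=\sum_i(\xi_i-E^\star\xi_i).
\]
The centrings of the $Z_{t,\tau_t}$ cancel in $S_T^\star$. So \eqref{eq:freeze} and Assumption~\ref{as:ra} give
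\begin{equation}\label{eq:red}
E|G_T^\star-S_T^\star|_\infty\le C\sqrt n\,(N/T+\vartheta^M)\to0.
\end{equation}
Given the shifts, $\xi_i$ is $\eta_{B_i}$ evaluated at a translate of the i.i.d.\ sequence $(\varepsilon_l)$. Thus $\xi_i$ has the same law as $\eta_{B_i}$, and \eqref{eq:lyap} yields
\begin{equation}\label{eq:lyapstar}
\sum_iE|\xi_i(s)|^p\le C(L/n)^{p/2-1}\to0.
\end{equation}

\emph{Step 1: equicontinuity.}
Condition on the shifts and apply \eqref{eq:key} with $a_{t,j}=w_t\mathbf 1\{\tau_t=j\}$. Together with Jensen's inequality, this gives
\[
E\omega_r(S_T^\star)\le2E\omega_r\Big(\sum_i\xi_i\Big)\le C\psi(r)\Big(\sum_{t,t'}w_tw_{t'}P(\tau_t=\tau_{t'})\Big)^{1/2}.
\]
For $t'\ne t$, the event $\tau_t=\tau_{t'}$ requires $t\not\sim t'$ and $|t-t'|\le2N$, and then has probability at most $1/N$ by independence and \eqref{eq:tau}. Hence $\sum_{t'}P(\tau_t=\tau_{t'})\le5$ for each $t$, and Assumption~\ref{as:we} yields
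\begin{equation}\label{eq:tight}
E\omega_r(S_T^\star)\le C\psi(r).
\end{equation}

\emph{Step 2: covariances.}
Fix $s,s'$ and let $\sigma_i:=\cov^\star(\xi_i(s),\xi_i(s'))$. We claim that
\begin{equation}\label{eq:covstar}
\cov^\star\big(S_T^\star(s),S_T^\star(s')\big)=\sum_i\sigma_i=V(s,s')-R_T(s,s')+o_P(1).
\end{equation}
We begin with the mean. Apply \eqref{eq:key} with $a_{t,j}=w_tP(\tau_t=j)\mathbf 1\{t\in B_i\}$, then the Cauchy--Schwarz inequality and \eqref{eq:tau}:
\[
\|E^\star\xi_i(s)\|_2^2\le CL\sum_{t\in B_i}w_t^2\sum_jP(\tau_t=j)^2\le C\,\frac LN\sum_{t\in B_i}w_t^2.
\]
The same bound holds for $s'$. Since $\xi_i$ has the law of $\eta_{B_i}$, Lemma~\ref{le:cov} now shows that
\[
\sum_iE\sigma_i=\sum_{t\sim t'}w_tw_{t'}E\big[Z_{t,t}(s)Z_{t',t'}(s')\big]+O(L/N)=V(s,s')-R_T(s,s')+o(1).
\]
Next, $\sigma_i$ depends only on innovations at distance less than $N+M$ from $B_i$. So the $\sigma_i$ are independent when $i$ runs through a residue class modulo $q:=1+\lceil2(N+M)/L\rceil$. Also, $|\sigma_i|^{p/2}\le E^\star|\xi_i(s)|^p+E^\star|\xi_i(s')|^p$. We split the sum into the $q$ classes by convexity, apply (F1) with $\nu=p/2$ in each class, and use \eqref{eq:lyapstar}:
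\[
E\Big|\sum_i(\sigma_i-E\sigma_i)\Big|^{p/2}\le Cq^{p/2-1}\sum_iE|\sigma_i|^{p/2}\le C\Big(\frac{qL}n\Big)^{p/2-1}.
\]
As $qL\le2(L+N+M)=o(n)$, this proves \eqref{eq:covstar}.

\emph{Step 3: the equivalence.}
Let $\cT\subseteq\cS$ be finite. By Lemma~\ref{le:cov}, $R_T$ is bounded. Hence every subsequence has a further subsequence along which $R_T$ converges on $\cT^2$ to some $R$, while $\sum_iE^\star|\xi_i(s)|^p$ and the remainder in \eqref{eq:covstar} tend to $0$ almost surely for all $s,s'\in\cT$. Given the innovations, the $\xi_i$ are independent. By (F2), the conditional law of $S_T^\star|_\cT$ converges almost surely to $\mathcal N(0,V|_{\cT^2}-R)$ along this subsequence. If \eqref{eq:main} holds, then \eqref{eq:red} forces every such $R$ to vanish, which is \eqref{eq:R}.

Conversely, assume \eqref{eq:R}. Then the subsequence argument shows that the bounded Lipschitz distance $\lambda_T$ between the conditional law of $S_T^\star|_\cT$ and the law of $G|_\cT$ tends to $0$ in probability. Given $r>0$, choose a finite $\cT$ and a map $\pi\colon\cS\to\cT$ with $\rho(s,\pi(s))\le r$ for all $s$. Since $|\phi-\phi\circ\pi|_\infty\le\omega_r(\phi)$, the supremum in \eqref{eq:main} is at most
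\[
E^\star|G_T^\star-S_T^\star|_\infty+E^\star\omega_r(S_T^\star)+\lambda_T+E\min\{\omega_r(G),2\}.
\]
Take expectations, and let first $T\to\infty$ and then $r\to0$. The limit is $0$ by \eqref{eq:red}, \eqref{eq:tight}, the bound $\lambda_T\le2$ and the uniform continuity of the paths of $G$. This proves \eqref{eq:main}.

\emph{Step 4: cases (a) and (b).}
Let $\beta_{T,h}:=\sum_{t:\,t\not\sim t+h}w_tw_{t+h}\le C$. By Lemma~\ref{le:cov}, $|R_T|\le\sum_h\Gamma_h\beta_{T,h}$ with summable $\Gamma_h$. So it suffices to show $\beta_{T,h}\to0$ for each $h$.

Each block contains at most $|h|$ indices $t$ with $t\not\sim t+h$. If the support meets $J$ blocks, then $\beta_{T,h}\le C|h|J/n$. Moreover, $J\le T/L+2$, and $J\le n/L+2k$ if the support consists of $k$ intervals. This settles (a).

A pair $t,t+h$ is separated for at most $|h|$ of the $L$ values of $t_0$. Hence the average of $\sum_h2^{-|h|}\beta_{T,h}$ over $t_0$ is at most $CL^{-1}\sum_h|h|2^{-|h|}\to0$. The minimum over $t_0$ is no larger, which settles (b).
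\end{proof}

\appendix
\section{Appendix: auxiliary results}

Assumptions~\ref{as:pro} to~\ref{as:cov} are in force. Choose $\alpha\in(0,1/2)$ so small that the number $p$ defined by
\[
\frac1p=\frac{1-2\alpha}{2+\delta}+2\alpha
\]
exceeds $2$. Then $2<p<2+\delta<4$. Define
\[
\Delta_j^1(u):=\bar F\big(\tX_j^{(1)}(u)\big),\qquad
\Delta_j^m(u):=\bar F\big(\tX_j^{(m)}(u)\big)-\bar F\big(\tX_j^{(m-1)}(u)\big),\quad m\ge2.
\]
Each $\Delta_j^m(u)$ is centred and depends only on the $\varepsilon_l$ with $|l-j|<m$, and $Z_{t,j}=\sum_{m=1}^M\Delta_j^m(t/T)$.

\begin{lemma}[H\"older Norms]\label{le:hol}
For all $j,m,u$, we have $\big\|\,|\Delta_j^m(u)|_{(\alpha)}\big\|_p\le C\vartheta^{\alpha m}$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta_j^m(u)$, $x=|\Delta|_\infty$ and $y=|\Delta|_{(1)}\ge x$. Assumption~\ref{as:fu} and \eqref{eq:close} give
\[
Ex^{2+\delta}\le C,\qquad Ex\le C\vartheta^m,\qquad Ey\le C.
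\]
Since
\[
|\Delta(s)-\Delta(s')|\le\min\{2x,\,y\rho(s,s')\}\le2x^{1-\alpha}y^\alpha\rho(s,s')^\alpha,
\]
we have $|\Delta|_{(\alpha)}\le3\,x^{1-2\alpha}\,x^\alpha\,y^\alpha$. By H\"older's inequality and the definition of $p$, the $\mathcal L^p$-norm of this product is at most $3\|x\|_{2+\delta}^{1-2\alpha}(Ex)^\alpha(Ey)^\alpha\le C\vartheta^{\alpha m}$.
\end{proof}

\begin{lemma}[Weighted Sums]\label{le:key}
Both inequalities in \eqref{eq:key} hold, with $C$ independent of $T$, $a$, $s$ and $r$.
\end{lemma}

\begin{proof}
Fix $m$ and put $\zeta_j:=\sum_ta_{t,j}\Delta_j^m(t/T)$. By Lemma~\ref{le:hol} and the triangle inequality,
\[
\sum_j\big\|\,|\zeta_j|_{(\alpha)}\big\|_p^2\le C\vartheta^{2\alpha m}|a|^2.
\]
Let $Y$ be the sum of the $\zeta_j$ over one residue class of $j$ modulo $2m$. Its summands are independent and centred. So (F1) gives $\|Y(s)\|_p\le C\vartheta^{\alpha m}|a|$. Symmetrizing, and then applying the second bound in (F3) conditionally on the $\zeta_j$, we also get
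\[
E\omega_r(Y)\le C\psi(r)\,E\Big(\sum_j[\zeta_j]_\alpha^2\Big)^{1/2}\le C\psi(r)\,\vartheta^{\alpha m}|a|.
\]
The sum in \eqref{eq:key} is obtained by adding these $Y$ over the $2m$ classes and over $m\le M$. Both claims follow from the triangle inequality, because $\sum_m2m\vartheta^{\alpha m}<\infty$.
\end{proof}

\begin{lemma}[Covariances]\label{le:cov}
There is a summable sequence $(\Gamma_h)_{h\in\Z}$ with $|\gamma_h(u;s,s')|\le\Gamma_h$ for all $u,s,s'$. Moreover, for all $s,s'\in\cS$,
\begin{gather*}
\sum_{t,t'}w_tw_{t'}\,\gamma_{t'-t}(t/T;s,s')\longrightarrow V(s,s'),\\
\sum_{t,t'}w_tw_{t'}\,\Big|E\big[Z_{t,t}(s)Z_{t',t'}(s')\big]-\gamma_{t'-t}(t/T;s,s')\Big|\longrightarrow0.
\end{gather*}
\end{lemma}

\begin{proof}
The variables $\Delta_j^m(u)$ and $\Delta_{j+h}^{m'}(u')$ are independent unless $m+m'>|h|$. So Lemma~\ref{le:hol} and the Cauchy--Schwarz inequality give, for every $k\in\N$,
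\[
\Big|\cov\Big(f\big(s,\tX_j^{(k)}(u)\big),f\big(s',\tX_{j+h}^{(k)}(u')\big)\Big)\Big|\le\Gamma_h:=C\sum_{m+m'>|h|}\vartheta^{\alpha(m+m')},
\]
and $\sum_h\Gamma_h<\infty$. By Fatou's lemma, the moment bound on $F$ in Assumption~\ref{as:fu}(iii) extends to $\tX_j(u)$. Interpolating between this bound and \eqref{eq:close} yields
\[
\big\|f\big(s,\tX_j^{(k)}(u')\big)-f\big(s,\tX_j(u)\big)\big\|_2\le C\big(|u-u'|+\vartheta^k\big)^{\delta/(2+2\delta)}.
\]
Taking $u'=u$ and $k\to\infty$ shows $|\gamma_h|\le\Gamma_h$. Taking $k=M$ shows that, for fixed $h=t'-t$, the absolute difference in the lemma tends to $0$ uniformly in $t$. That difference is also at most $2\Gamma_h$. Since $\sum_tw_tw_{t+h}\le C$, both limits follow by dominated convergence in $h$, the first one using Assumption~\ref{as:cov}.
\end{proof}

\end{document}
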